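# The Price of Finite Memory in Domain Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain randomization trains one policy on many simulators and relies on the policy's memory to adapt to the real world. Chen, Hu, Jin, Li and Wang (2022) bounded its sim-to-real gap when memory is unlimited. We determine how far such guarantees extend to time-invariant recurrent policies with $N$ memory states. For $M$ communicating simulators with diameter $D$ and horizon $H$, the best worst-case gap is $\tilde\Theta(\min\{H,\sqrt{DMH}+MH/N\})$. The best long-run gap per step is $(1+o(1))\,M\ln M/(4N)$. Domain randomization itself does not attain this rate: we construct three-state simulators on which every near-maximizer of its long-run objective loses $\Omega(M^{3/2}/N)$ per step in the real environment. The exponent $3/2$ is optimal for simulators of this type at most memory sizes. The lower bounds come from a perturbation inequality for non-reversible Markov chains, which shows that tests of different simulators cannot share memory states.

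## 1 Introduction

Reinforcement learning agents for physical systems are often trained in simulation. Since the physical parameters are unknown, *domain randomization* (DR) draws them afresh in every training episode. The trained policy is usually a recurrent network, whose memory lets it infer the dynamics after deployment.

Chen et al. (2022) model DR as an oracle that maximizes the average value over a class of $M$ MDPs, one of which is the real world. They prove a gap polylogarithmic in $H$ for separated classes, a gap of $\tilde O(D\sqrt{M^3H})$ for all finite classes, and a lower bound of $\Omega(\sqrt{DMH})$. Their proofs construct a base policy and then apply a reduction lemma, which says that the oracle is at most $M$ times worse than any base policy.

Their oracle can remember the whole history. This leaves two questions. How much memory do these guarantees require? When memory is scarce, does DR spend it well? Our contributions are as follows.

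- **The memory–gap trade-off.** With $N$ memory states, the optimal gap is $\tilde\Theta(\min\{H,\sqrt{DMH}+MH/N\})$. In the long run we also obtain the leading constant. For $\delta$-separated classes, a polylogarithmic gap requires $\Omega(M\ln H/\delta)$ states.
- **A polynomial loss caused by DR.** The long-run gap of DR can be $\Omega(M^{3/2}/N)$, although another policy of the same size has gap $O(M\ln M/N)$ on every simulator. So for finite-memory policies, the factor $M$ in the reduction lemma cannot be improved below order $\sqrt M/\ln M$, even against the worst-case minimax rate. We prove a nearly matching upper bound for the family containing the example.
- **A direct-sum theorem for memory.** Every $N$-state policy divides a budget of $2N$ among the actions, and its sensitivity to each action is bounded by that action's share. Classical finite-memory arguments treat one test at a time and give a lower bound that is smaller by a factor $M$.

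## 2 Related Work

**Sim-to-real and domain randomization.** We use the framework of Chen et al. (2022). Hu et al. (2022) study continuous, partially observed systems. Fickinger et al. (2025) study offline DR and sharpen the logarithmic factors for separated classes. These results do not give a trade-off between the gap and the number of memory states.

**Learning with finite memory.** The closest works are Hellman and Cover (1970) and Cover and Hellman (1970). They find the optimal long-run error of time-invariant automata for two hypotheses and for two arms. Our star policy extends their construction to many arms. Leighton and Rivest (1986) used the Markov chain tree theorem to prove memory lower bounds, and we start from that idea. Berg et al. (2023) survey the area. We know of no earlier lower bound that multiplies the number of arms by the memory needed to test one arm.

Automata with a free clock obey different laws (Cover, 1969; Braverman et al., 2021), and our lower bounds do not apply to them. Recent work treats memory lower bounds for POMDPs (Kutay et al., 2026), controller synthesis for multiple environments (Bovy et al., 2026), and memory–batch trade-offs in bandits (Huang et al., 2026).

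**Perturbation of Markov chains.** O'Cinneide (1993) bounds the relative change of a stationary law by about $2N$ times the largest relative change of a transition probability. Owen and Horowitz (2023) count only the perturbed states. This does not help here, since a randomized policy may try every action from every state. Thiede et al. (2015) give entrywise sensitivities in terms of escape probabilities. Our weights come from effective resistances, and their sum is given by the identity of Foster (1949). Comparing a non-reversible chain with its symmetrization is a known technique (Gaudillière and Landim, 2014). What we add is an exponential bound for finite perturbations, with one set of weights valid for all roots.

## 3 Preliminaries

### 3.1 Communicating MDPs

An MDP $\mathcal M$ has finite state and action sets $\mathcal S,\mathcal A$, a transition kernel $P$, rewards $R(s,a)\in[0,1]$ and an initial state $s_1$. We write $V^\pi_{\mathcal M}$ for the expected reward of $\pi$ in $H$ steps, and $V^*_{\mathcal M}$ for its maximum over all policies.

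The MDP has *diameter at most $D$*, where $D\ge1$, if from each state, each other state can be reached in expected time at most $D$ by some stationary policy.

### 3.2 Recurrent Policies

**Definition 1.** An *$N$-state policy* consists of an initial distribution on the memory set $[N]$ and two kernels:
$$a_h\sim\pi(\cdot\mid z_h,s_h),\qquad z_{h+1}\sim\pi(\cdot\mid z_h,s_h,a_h,s_{h+1}).$$
The kernels do not depend on $h$. We denote the set of these policies by $\Pi_N$.

The kernels are otherwise arbitrary. They may depend on the simulator class and on $H$. A recurrent network whose hidden state has $b$ bits, including any step counter, belongs to $\Pi_{2^b}$.

## 4 Formulation

### 4.1 Sim-to-real Transfer

An *$(M,D)$-class* $\mathcal U$ consists of $M\ge2$ MDPs of diameter at most $D$ that differ only in their transition kernels. One of them is the real environment. The class is *$\delta$-separated* if any two of its kernels are at $L_1$ distance at least $\delta$ at some state-action pair.

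The sim-to-real gap and its long-run version are
$$\mathrm{Gap}_H(\pi,\mathcal M)=V^*_{\mathcal M}-V^\pi_{\mathcal M},\qquad \mathrm{gap}(\pi,\mathcal M)=\lim_{H\to\infty}\frac{\mathrm{Gap}_H(\pi,\mathcal M)}H .$$
The limit exists for $\pi\in\Pi_N$, because $(z_h,s_h)$ is a finite Markov chain. The *average* gap is the mean over $\mathcal U$. It is a lower bound on the worst-case gap.

### 4.2 Domain Randomization with Finite Memory

Maximizing the average value is the same as minimizing the average gap. In the long run the optimum need not be attained, so we allow a tolerance.

**Definition 2.** A policy $\pi\in\Pi_N$ is an *$\varepsilon$-DR policy* if its average long-run gap is within $\varepsilon$ of the infimum over $\Pi_N$.

### 4.3 Bandit Simulators

All our hard instances have the following form. Fix an integer $d\ge2$ and a vector $\theta\in[-\frac14,\frac14]^{\mathcal A}$. The *bandit simulator* $\mathcal M(\theta)$ has a hub $s_1$ and two corridors, labelled $+1$ and $-1$, with $d-1$ states each.

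At the hub, action (or *arm*) $a$ enters corridor $y$ with probability $\frac12+y\theta_a$. The agent then walks through the corridor and returns to the hub, whatever it does. The reward is $1$ in corridor $+1$ and $0$ elsewhere. Each *round* takes $d$ steps, and the diameter is at most $5d$.

## 5 Main Results

### 5.1 Memory Under the Separation Condition

For separated classes, Chen et al. obtain a gap polylogarithmic in $H$. Our first result shows what this costs in memory.

**Theorem 1.** Let $M\ge100$, $H\ge D\ge10$ and $0<\delta\le\frac12$. There is a $\delta$-separated $(M,D)$-class on which, for every $N$, every $\pi\in\Pi_N$ has average gap at least
$$\frac{\delta H}{144}\exp\left(-\frac{24\,\delta N}{M}\right).$$

As $H$ grows, a gap of $H^{o(1)}$ therefore needs $N\ge(1-o(1))M\ln H/(24\delta)$. The proof is in Appendix D.1.

### 5.2 Memory Without the Separation Condition

**Theorem 2.** For every $(M,D)$-class, every $N$ and every $H\ge3$, some $\pi\in\Pi_N$ satisfies
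$$\max_{\mathcal M\in\mathcal U}\mathrm{Gap}_H(\pi,\mathcal M)=O\left(\sqrt{DMH\ln H}+\frac{HM\ln H}{N}\right).$$

The policy stores one candidate simulator and one counter (Appendix C.1). Its number of states is the product of their ranges. The next theorem shows that this product is necessary.

**Theorem 3.** Let $M\ge100$, $H\ge D\ge10$ and $N\ge1$. There is an $(M,D)$-class on which every $\pi\in\Pi_N$ has average gap
$$\Omega\left(\min\left\{H,\ \sqrt{DMH}+\frac{HM\ln M}{N}\right\}\right).$$

The square-root term is the known statistical bound, and the memory term is new. At long horizons, $\tilde\Theta(\sqrt{MH/D})$ states are thus necessary and sufficient for a gap of $\tilde O(\sqrt{DMH})$. The proof is in Appendix D.2.

In the long run, even the constants match. Define
$$\mathsf G(M,N,D)=\sup_{\mathcal U}\ \inf_{\pi\in\Pi_N}\ \max_{\mathcal M\in\mathcal U}\mathrm{gap}(\pi,\mathcal M),$$
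where the supremum is over $(M,D)$-classes.

**Theorem 4.** If $N>2M$, then $\mathsf G(M,N,D)\le \dfrac{M\ln M}{4(N-2M)}$. If $M$, $D$ and $N/(M\ln M)$ all tend to infinity, then
$$\mathsf G(M,N,D)=(1+o(1))\frac{M\ln M}{4N}.$$

The two halves are proved in Appendices C.2 and D.3.

### 5.3 The Gap of Domain Randomization

Gaps are nonnegative, so the largest is at most $M$ times their average. This is the argument behind the reduction lemma. With Theorem 4, it bounds the long-run gap of an $\varepsilon$-DR policy by $O(M^2\ln M/N)+M\varepsilon$. We show that a polynomial part of this loss is real.

**Theorem 5.** There is an absolute constant $c>0$ with the following property. Let $M=3m+1$ with $m\ge100$, and let $N$ be sufficiently large in terms of $M$. There is a class of $M$ bandit simulators, with three states and at most $M$ arms, and a member $\mathcal M^*$, such that for every $n\in[N,2N]$, every $\frac1{20N}$-DR policy $\pi\in\Pi_n$ satisfies
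$$\mathrm{gap}(\pi,\mathcal M^*)\ge c\,\frac{M^{3/2}}{N}.$$

The real environment is in the training set, and more accurate optimization does not help. The loss arises because the average objective prefers to spend the memory on other simulators.

For this family the exponent is optimal. Call a size $n$ *$\Delta$-bad* if, for every $\varepsilon>0$, some $\varepsilon$-DR policy in $\Pi_n$ has long-run gap at least $\Delta$ on some simulator.

**Theorem 6.** Consider any class of $M$ bandit simulators with at most $M$ arms. Let $N\ge3$, $C\ge4$ and $\Delta=CM^{3/2}\ln N/N$. At most $4N/C^2$ of the sizes $n\ge N$ are $\Delta$-bad.

Theorems 5 and 6 are proved in Appendix E.

## 6 Proof Overview

### 6.1 Reducing to a Budget on Spanning Trees

Represent an irreducible Markov chain on $N$ vertices as a directed multigraph, with positive transition probabilities $w(e)$. Let $\mathcal T_r$ be the set of spanning trees directed toward the root $r$, and put
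$$Z_r(w)=\sum_{T\in\mathcal T_r}\prod_{e\in T}w(e).$$
The stationary probability of $r$ is proportional to $Z_r(w)$. Our main tool bounds all these polynomials with one set of weights.

**Lemma 1.** There are numbers $\ell(e)\ge0$ with $\sum_e\ell(e)=2(N-1)$ such that, for every root $r$ and every function $t\ge0$ on the edges,
$$Z_r\big(w\cdot(1+t)\big)\le Z_r(w)\exp\Big(\sum_e\ell(e)t(e)\Big).$$

We apply it to the policy's memory at successive visits to the hub. Let $a_k$ be the arm played in round $k$. For $0<\beta<1$, define
$$q^\beta_\theta(a)=\beta\sum_{k\ge1}(1-\beta)^{k-1}\Pr\nolimits_\theta(a_k=a).$$
Let $q^0_\theta$ be the limit as $\beta\to0$, which gives the long-run arm frequencies.

Call two distributions $q,q'$ on $\mathcal A$ *$x$-close* if
$$q(E)\,q'(F)\le e^x\,q'(E)\,q(F)\qquad\text{for all }E,F\subseteq\mathcal A.$$
This relation is symmetric and implies $q(E)\le e^xq'(E)$.

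**Lemma 2.** For every $\pi\in\Pi_N$ and $\beta\in[0,1)$, there are $\ell_a\ge0$ with $\sum_a\ell_a\le2N$ such that the following hold.

(a) For $0<\Delta\le\frac14$, the laws $q^\beta_{\Delta\mathbf 1_a}$ and $q^\beta_0$ are $\frac{2\Delta\ell_a}{1-2\Delta}$-close.

(b) If $0<\epsilon\le\frac14$ and $\theta,\theta'\in[-\epsilon,\epsilon]^{\mathcal A}$ differ only at $a$, then $q^\beta_\theta$ and $q^\beta_{\theta'}$ are $(2\ell_a+90N\sqrt\epsilon)\,|\theta_a-\theta'_a|$-close.

Part (a) explains the constant in Theorem 4. Some arm has $\ell_a\lesssim2N/M$ and frequency about $1/M$ when all arms are equal. Raising that frequency to a constant requires $4\Delta N/M\gtrsim\ln M$.

Part (b) says that the same shares apply around all nearby parameters. Different groups of simulators must therefore compete for memory. In Theorem 5, one group gains a little from every additional state. Protecting $\mathcal M^*$ requires lengthening $m$ separate tests in another group, and DR declines to pay for this.

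### 6.2 The Construction of Star Policies

For long-run upper bounds, we arrange the memory as a star, with one leg for each candidate policy.

**Lemma 3.** Let $\sigma_1,\dots,\sigma_K$ be stationary policies that induce irreducible chains in every $\mathcal M\in\mathcal U$. Let $f^\pm:\mathcal S\times\mathcal A\to[0,1]$. Write $g_k$ and $g_k^\pm$ for the stationary means of $R$ and $f^\pm$ under $\sigma_k$ in $\mathcal M$, and assume $g_k^\pm>0$.

For any integers $B_k\ge2$, there is a sequence of policies with $1+\sum_kB_k$ states whose long-run rewards converge, in every $\mathcal M\in\mathcal U$, to
$$\sum_kq_kg_k,\qquad\text{where } q_k\propto\frac{(g_k^+)^{B_k-1}}{(g_k^-)^{B_k}}\ \text{ and }\ \sum_kq_k=1.$$

On bandit simulators with small $\theta$, these policies use the budget of Lemma 2 with asymptotically no waste. Theorem 5 needs this precision, because the disputed memory is a vanishing fraction of the total as $M$ grows.

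## 7 Conclusion

We determined the sim-to-real gap of time-invariant finite-memory policies on finite classes, up to logarithmic factors at finite horizons and with the exact leading constant in the long run. We also showed that DR can be polynomially worse than the best policy of the same size.

Two questions remain open. For general communicating classes, our bounds place the long-run gap of DR only between $M^{3/2}/N$ and $M^2\ln M/N$. Also, Theorem 5 concerns the long-run objective, and we have not proved its analogue for a fixed finite horizon.

## A Additional Preliminaries

**Bellman equation** (Chen et al., 2022, Lemmas 2 and 3). An MDP of diameter at most $D$ has a gain $\rho\in[0,1]$ and a bias $\lambda:\mathcal S\to[0,D]$ with
$$\rho+\lambda(s)=\max_a\,[R(s,a)+P\lambda(s,a)],\qquad |V^*_{\mathcal M}-H\rho|\le D.$$
For simulator $i$ we write $\rho_i,\lambda_i$, and we let $\pi_i(s)$ be a maximizing action.

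**Tree theorems.** For an edge $e$ from $z$ to $z'$, put $b_e=\mathbf 1_z-\mathbf 1_{z'}$. For weights $f\ge0$, put $L=\sum_ef(e)\mathbf 1_zb_e^\top$, where $z$ is the tail of $e$. A subscript $r$ on a matrix means that row and column $r$ are deleted.

The matrix-tree theorem (Tutte, 1948) states that $Z_r(f)=\det L_r$. The Markov chain tree theorem (Leighton and Rivest, 1986) states that the stationary law of an irreducible chain satisfies $\mu(r)\propto Z_r(w)$.

**A determinant bound.** By Weyl's inequality, the moduli of the eigenvalues of a matrix $X$ sum to at most its nuclear norm $\|X\|_*$. Hence $|\det(I+X)|\le\exp\|X\|_*$.

## B Omitted Proofs in Section 6

### B.1 Proof of Lemma 1

The case $N=1$ is trivial. Let $\mu$ be the stationary law, and put $f(e)=\mu(z)w(e)$ for an edge with tail $z$. Each tree in $\mathcal T_r$ has exactly one edge leaving each $z\ne r$. Replacing $w$ by $f$ therefore multiplies both sides of the claim by the same number.

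By stationarity, the inflow of $f$ equals its outflow at every vertex. Hence
$$S:=\tfrac12(L+L^\top)=\tfrac12\sum_ef(e)\,b_eb_e^\top .$$
This is the Laplacian of a connected undirected graph. It has rank $N-1$, and every $S_r$ is positive definite. With $S^+$ the pseudoinverse, define
$$\ell(e)=f(e)\,b_e^\top S^+b_e .$$
Then $\sum_e\ell(e)=2\operatorname{tr}(S^+S)=2(N-1)$.

We have $b_e^\top S^+b_e=\max_x(2b_e^\top x-x^\top Sx)$. Adding a constant to $x$ does not change the expression being maximized, so we may impose $x_r=0$. Thus, for every $r$,
$$b_e^\top S^+b_e=\operatorname{tr}\big(S_r^{-1}(b_eb_e^\top)_r\big).\tag{1}$$

Now raise the weight of each edge $e$ by $t(e)f(e)$, and also add a reversed copy of $e$ with weight $t(e)f(e)$. The reversed copies can only increase $Z_r$. Together, the two changes add to $L$ the positive semidefinite matrix
$$Q=\sum_et(e)f(e)\,b_eb_e^\top.$$
Therefore $Z_r(f\cdot(1+t))\le\det(L_r+Q_r)$.

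Write $L_r=S_r^{1/2}(I+J)S_r^{1/2}$, where $J$ is antisymmetric. Since $\|(I+J)x\|^2=\|x\|^2+\|Jx\|^2$, we have $\|(I+J)^{-1}\|\le1$. Put $\tilde Q=S_r^{-1/2}Q_rS_r^{-1/2}\succeq0$. Then
$$\frac{\det(L_r+Q_r)}{\det L_r}=\det\big(I+(I+J)^{-1}\tilde Q\big)\le\exp\big\|(I+J)^{-1}\tilde Q\big\|_*\le\exp\operatorname{tr}\tilde Q .$$
By (1), $\operatorname{tr}\tilde Q=\sum_e\ell(e)t(e)$. ∎

### B.2 Proof of Lemma 2

First let $\beta>0$. Let $K(z'\mid z,a,y)$ be the probability that a round with initial memory $z$, arm $a$ and corridor $y$ ends with memory $z'$. This kernel does not depend on $\theta$.

Form a multigraph on the memory states that can occur at the hub. It has an edge $(z,a,y,z')$ of weight
$$w_\theta(z,a,y,z')=(1-\beta)\,\pi(a\mid z,s_1)\left(\tfrac12+y\theta_a\right)K(z'\mid z,a,y).$$
It also has a restart edge from $z$ to $z'$, of weight $\beta$ times the initial probability of $z'$. Discard edges of weight zero.

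The resulting graph is strongly connected and does not depend on $\theta$. Its stationary law $\mu_\theta$ satisfies $q_\theta^\beta(a)=\sum_z\mu_\theta(z)\pi(a\mid z,s_1)$.

Suppose that the numbers $\ln[Z_r(w_{\theta'})/Z_r(w_\theta)]$, over all roots $r$, lie in an interval of length $x$. By the tree theorem, there is $c>0$ with $c\mu_\theta\le\mu_{\theta'}\le ce^x\mu_\theta$. The same inequalities hold for the arm distributions, so these are $x$-close. It remains to find such intervals.

Apply Lemma 1 to $w_0$. Let $\ell_a^y$ be the sum of $\ell(e)$ over the edges labelled $(a,y)$, and put $\ell_a=\ell_a^++\ell_a^-$. Let $k_a^y$ count the edges labelled $(a,y)$ in a tree. Let $\mathbb E_{\theta,r}$ denote expectation over $T\in\mathcal T_r$ drawn in proportion to its $w_\theta$-weight. Lemma 1 gives
$$\mathbb E_{0,r}\,e^{sk_a^y}\le\exp\big(\ell_a^y(e^s-1)\big)\qquad(s\ge0).\tag{2}$$
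Letting $s\to0$ gives $\mathbb E_{0,r}k_a^y\le\ell_a^y$.

**Part (a).** We have
$$\frac{Z_r(w_{\Delta\mathbf 1_a})}{Z_r(w_0)}=\mathbb E_{0,r}\big[(1+2\Delta)^{k_a^+}(1-2\Delta)^{k_a^-}\big].$$
By (2), this is at most $\exp(2\Delta\ell_a^+)$. By Jensen's inequality, it is at least $(1-2\Delta)^{\ell_a^-}$. The claim follows from $-\ln(1-2\Delta)\le2\Delta/(1-2\Delta)$.

**Part (b).** For $\theta\in[-\epsilon,\epsilon]^{\mathcal A}$, the tree distribution under $\theta$ has density at most
$$\left(\frac{1+2\epsilon}{1-2\epsilon}\right)^N\le e^{8\epsilon N}$$
with respect to the one under $0$. Jensen's inequality and (2) give
$$s\,\mathbb E_{\theta,r}k_a^y\le8\epsilon N+\ell_a^y(e^s-1).$$
Take $s=\sqrt\epsilon$, and use $e^s-1\le s+s^2$ and $\ell_a^y\le2N$. This yields $\mathbb E_{\theta,r}k_a^y\le\ell_a^y+10N\sqrt\epsilon$. Now
$$\frac{\partial}{\partial\theta_a}\ln Z_r(w_\theta)=\frac{2\,\mathbb E_{\theta,r}k_a^+}{1+2\theta_a}-\frac{2\,\mathbb E_{\theta,r}k_a^-}{1-2\theta_a}.$$
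So this derivative lies in an interval that depends on neither $r$ nor $\theta$, of length at most
$$\frac{2(\ell_a+20N\sqrt\epsilon)}{1-2\epsilon}\le2\ell_a+90N\sqrt\epsilon .$$
Integrating between $\theta_a$ and $\theta_a'$ proves (b).

For $\beta=0$, take a sequence $\beta\to0$ along which the vector $(\ell_a)$ converges. The closeness inequalities pass to the limit. ∎

### B.3 Proof of Lemma 3

The memory consists of a center and the states $(k,u)$ with $1\le u\le B_k$. We identify $(k,0)$ with the center. Fix $\epsilon,\eta\in(0,\frac12]$.

- At the center, play $\sigma_1$ and move to each $(k,1)$ with probability $\epsilon/K$.
- At $(k,u)$ with $1\le u<B_k$, play $\sigma_k$. Increase $u$ with probability $\epsilon f^+(s,a)$ and decrease it with probability $\epsilon f^-(s,a)$.
- At $(k,B_k)$, play $\sigma_k$ and decrease $u$ with probability $\epsilon\eta f^-(s,a)$.

In all other cases the memory stays unchanged.

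Fix a simulator. The Cesàro limit $\nu_\epsilon$ of the law of $(z_h,s_h)$ is stationary. Any limit point $\nu$ as $\epsilon\to0$ is stationary for the chain with frozen memory. So under $\nu$, the state given memory $(k,u)$ has the stationary law of $\sigma_k$.

Every edge of the star is a cut, so the flows across it under $\nu_\epsilon$ balance. Dividing these balance equations by $\epsilon$ and passing to the limit gives
$$\nu(k,u)=\frac{\nu(\text{center})}{K}\cdot\frac{(g_k^+)^{u-1}}{(g_k^-)^u}\cdot\begin{cases}1,&u<B_k,\\ 1/\eta,&u=B_k.\end{cases}$$
These equations determine $\nu$. As $\eta\to0$, its mass concentrates on the leaves in the stated proportions. Since $\mathcal U$ is finite, one sequence of pairs $(\epsilon,\eta)$ works for all simulators. ∎

## C The Construction of Base Policies

### C.1 Proof of Theorem 2

If $N<M$ or $H<DM$, the trivial bound $H$ suffices. Otherwise set
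$$B=\min\left\{\lfloor N/M\rfloor,\ \left\lceil\sqrt{H\ln H/(DM)}\right\rceil\right\},\qquad\eta=\frac{2\ln H}B .$$
We prove the bound $3\eta H+2DMB+D+4$, which implies the theorem. We may assume $3\eta\le1$.

**The policy.** Order the simulators so that $\rho_1\ge\dots\ge\rho_M$. We follow the optimistic elimination of Chen et al., with a randomly rounded cumulative-sum test (Page, 1954). The memory is $(i,u)\in[M]\times\{0,\dots,B-1\}$, initially $(1,0)$. At each step:

1. Play $a=\pi_i(s)$ and put $\xi=\rho_i-R(s,a)-3\eta\in[-2,1]$.
2. Let $X=\operatorname{sign}\xi$ with probability $|\xi|/(2D)$, and let $X=0$ otherwise.
3. Replace $u$ by $\max\{u+X,0\}$. If this equals $B$, move to $(i+1,0)$, cyclically.

Let $j$ be the real simulator.

**The real simulator is rarely rejected.** Put $\epsilon=\eta/(2D)$ and $\psi=1-\epsilon\lambda_j\in[1-\eta/2,1]$. Consider a step with $i=j$, and let $c=\rho_j-R(s,a)\in[-1,1]$. The Bellman equation gives $P\psi=\psi-\epsilon c$. Also
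$$\mathbb Ee^{\eta X}\le1+\frac{\eta\xi}{2D}+\frac{\eta^2}D=1+\epsilon c-\epsilon\eta .$$
Given the present, $X$ and the next state $s'$ are independent. Using $P\psi\ge\frac12$, we get
$$\mathbb E\big[e^{\eta X}\psi(s')\big]\le(1+\epsilon c)(\psi-\epsilon c)-\frac{\epsilon\eta}2\le\psi+\epsilon(1-\psi)-\frac{\epsilon\eta}2\le\psi .$$

Let $W=e^{\eta u}\psi(s)$. It is at most $1$ when candidate $j$ is first reached. Its expectation then grows only through the truncation at $0$, by at most $1$ per step. At rejection, $W\ge e^{\eta B}/2=H^2/2$. By optional stopping, $j$ is rejected within the horizon with probability at most $2(H+1)/H^2\le4/H$.

**The loss before rejection is small.** Let $\tau$ be the step at which $j$ is rejected, or $H$ if there is none. Up to that step, $\rho_i\ge\rho_j$. So the position $(i-1)B+u$ has conditional drift at least $(\rho_j-R-3\eta)/(2D)$. The position never exceeds $MB$. Hence
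$$\mathbb E\sum_{h\le\tau}\big(\rho_j-R(s_h,a_h)\big)\le3\eta H+2DMB .$$
The steps after $\tau$ contribute at most $4$ in expectation. Finally, $V^*\le H\rho_j+D$. ∎

### C.2 The Upper Bound in Theorem 4

We may assume that $R$ is not constant. Let $\sigma_k$ follow $\pi_k$ with probability $1-\tau$ and act uniformly otherwise. It is irreducible in every simulator, and its gains lie in $(0,1)$. Averaging the Bellman equation over its stationary law shows that its gain in simulator $k$ is at least $\rho_k-\tau(1+D)$.

Apply Lemma 3 with $f^+=R$, $f^-=1-R$ and $B_k=B=\lfloor(N-1)/M\rfloor$. Then $q_k\propto e^{\phi(g_k)}$, where
$$\phi(g)=(B-1)\ln g-B\ln(1-g),\qquad\phi'(g)\ge4(B-1).\tag{3}$$
Let $g_{\max}=\max_kg_k$. Since $\phi(g_{\max})-\phi(g_k)\le-\ln q_k$,
$$g_{\max}-\sum_kq_kg_k\le\frac{-\sum_kq_k\ln q_k}{4(B-1)}\le\frac{\ln M}{4(B-1)} .$$
Use $B-1\ge(N-2M)/M$ and let $\tau\to0$. ∎

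## D Lower Bounds

Take $d=\lfloor D/5\rfloor$ and $\mathcal A=[M]$. Let the class consist of $\mathcal M_i=\mathcal M(\Delta\mathbf 1_i)$ for $i\in[M]$, where $\Delta\le\frac14$. We write $q_i^\beta$ for $q^\beta_{\Delta\mathbf 1_i}$.

Let $n=\lfloor H/d\rfloor$, and let $m_i$ be the expected fraction of the first $n$ rounds in which arm $i$ is not played in $\mathcal M_i$. Since $(d-1)n\ge H/4$,
$$\mathrm{Gap}_H(\pi,\mathcal M_i)\ge\Delta Hm_i/4.\tag{4}$$

Given $\beta$, call $i$ *light* if $q_0^\beta(i)\le3/M$ and $\ell_i\le6N/M$. By Markov's inequality, at least $M/3$ arms are light. By Lemma 2(a), for a light arm $i$ the laws $q_i^\beta$ and $q_0^\beta$ are $x$-close, with
$$x=24\Delta N/M.$$

### D.1 Proof of Theorem 1

Take $\Delta=\delta/2$, so that the class is $\delta$-separated. Choose $\beta$ with $(1-\beta)^n=e^{-x-2}$. Then $\beta n\le x+2$. For a light arm $i$,
$$\tfrac12e^{-x}\le1-q_i^\beta(i)\le\beta n\,m_i+e^{-x-2}.$$
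Hence
$$m_i\ge\frac{e^{-x}}{3(x+2)}\ge\frac{e^{-2x}}6.$$
Averaging (4) over $i$ gives the bound $\delta He^{-2x}/144$, and $2x=24\delta N/M$. ∎

### D.2 Proof of Theorem 3

**The memory term.** Take $\Delta=\min\{\frac14,\frac{M\ln M}{96N}\}$ and $\beta=1/n$. Then $e^x\le M^{1/4}$. Since $(1-\beta)^{n-1}\ge1/e$, every light arm satisfies
$$1-m_i\le e\,q_i^\beta(i)\le3e\,M^{-3/4}\le\tfrac12 .$$
By (4), the average gap is at least $\Delta H/24$.

**The statistical term.** This is the standard argument (see Jaksch et al., 2010). Take $\Delta=\min\{\frac14,\frac18\sqrt{M/n}\}$. Let $n_i$ be the expected number of plays of arm $i$ in the first $n$ rounds under $\theta=0$. Over these rounds, the divergence $\mathrm{KL}(\Pr_0\|\Pr_i)$ is at most $\frac83\Delta^2n_i$. Pinsker's inequality gives
$$1-m_i\le\frac{n_i}n+2\Delta\sqrt{n_i}.$$
The average of the right side is at most $1/M+2\Delta\sqrt{n/M}\le\frac12$. So the average gap is at least $\Delta H/8$. Since $n\le10H/D$, this is $\Omega(\min\{H,\sqrt{DMH}\})$.

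Choose whichever of the two classes gives the larger bound. ∎

### D.3 The Lower Bound in Theorem 4

Fix $\zeta\in(0,1)$. Take $\beta=0$ and $\Delta=(1-\zeta)M\ln M/(4N)$, which tends to $0$.

At most $M/\ln M$ arms have $q_0^0(i)>\ln M/M$. Among the others, some arm has $\ell_i\le(2+o(1))N/M$. For this arm, Lemma 2(a) gives
$$q_i^0(i)\le\frac{\ln M}M\cdot M^{1-\zeta+o(1)}=o(1),$$
uniformly over policies. Therefore
$$\mathrm{gap}(\pi,\mathcal M_i)=(1-1/d)\,\Delta\,\big(1-q_i^0(i)\big)=(1-o(1))\Delta.$$
Since $\zeta$ is arbitrary, the claim follows. ∎

## E Omitted Proofs for Domain Randomization

### E.1 Proof of Theorem 5

**The class.** Take $d=2$ and $\gamma=m^{3/2}/2$. The arms are $o,\star,a_1,\dots,a_m,c_1,\dots,c_m$. Each simulator is $\mathcal M(v/(4N))$, with $v$ given below. All unlisted coordinates equal $-\Gamma$, where $\Gamma$ will depend only on $m$.

| Simulator | Coordinates of $v$ |
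|---|---|
| $A_i^{+}$ and $A_i^{-}$, for $i\in[m]$ | $v(o)=0$ and $v(a_i)=\pm m$ |
| $\mathcal M^*$ | $v(\star)=\gamma$ and $v(c_k)=0$ for all $k$ |
| $C_j$, for $j\in[m]$ | as in $\mathcal M^*$, except that $v(c_j)=2\gamma$ |

If a policy has long-run arm frequencies $q$ in a simulator, call $\sum_aq(a)(\max v-v(a))$ its *loss* there. The loss equals $8N$ times the long-run gap. Let $\mathcal L$ be the total loss over the class. Put
$$t=\frac nN\in[1,2],\qquad\omega_0=\frac{m\ln m}\gamma=\frac{2\ln m}{\sqrt m}<0.93,\qquad F(\omega)=\frac{2m^2}{1+e^\omega}.$$
The function $F$ is convex and decreasing on $[0,\infty)$. Below, $o(1)$ refers to $N\to\infty$ with $m$ fixed, uniformly in $t$ and in the policy.

**Step 1: a policy that abandons $\mathcal M^*$.** Apply Lemma 3 to the constant-arm policies, with $f^\pm$ the indicators of the two corridors. Arm $\star$ gets no leg. Every other arm $a$ gets a leg of length $\lfloor\alpha_aN\rfloor-1$, where for a small $\zeta\in(0,0.01)$,
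$$\alpha_o=\zeta,\qquad\alpha_{a_i}=\frac{t-\omega_0-\zeta}m,\qquad\alpha_{c_j}=\frac{\ln m}\gamma .$$
These numbers sum to $t$, so at most $n$ states are used. We have $g_a^\pm=\frac14\big(1\pm\frac{v(a)}{2N}\big)$. The limiting frequency of arm $a$ is therefore proportional to $e^{\alpha_av(a)+o(1)}$.

In every simulator, some arm with a leg has $v(a)\ge0$. So for fixed $\zeta$, the loss due to arms with $v(a)=-\Gamma$ tends to $0$ as $\Gamma\to\infty$. Up to $o(1)$, the remaining losses are as follows.

- Each $A_i^\pm$ loses at most $m/(1+e^{t-\omega_0-\zeta})$.
- In $C_j$, arm $c_j$ has weight $m^2$ and each other $c_k$ has weight $1$. The loss is at most $2\gamma/m$.
- $\mathcal M^*$ loses at most $\gamma$.

Choose $\zeta$ small and then $\Gamma$ large, both depending only on $m$. For large $N$, the infimum of $\mathcal L$ over $\Pi_n$ is then at most $F(t-\omega_0)+3.5\gamma$.

A tolerance of $1/(20N)$ in the average gap allows $0.4M\le\gamma/4$ in $\mathcal L$. Hence every $\frac1{20N}$-DR policy satisfies
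$$\mathcal L\le F(t-\omega_0)+3.75\gamma.\tag{5}$$

**Step 2: the price of memory.** Fix such a policy. All coordinates of $\theta$ are $O_m(1/N)$. Lemma 2(b), applied with $n$ states and $\beta=0$, gives shares $\omega_a\ge0$ with
$$\sum_a\omega_a\le t+o(1).$$
If two simulators differ only at arm $a$, their arm frequencies are $\omega_a|v(a)-v'(a)|$-close.

Let $e_+$ be the frequency of arms other than $a_i$ in $A_i^+$. Let $e_-$ be the frequency of $a_i$ in $A_i^-$. Closeness gives
$$(1-e_+)(1-e_-)\le e^{2m\omega_{a_i}}\,e_+e_-.$$
Put $\bar e=(e_++e_-)/2$. Then
$$1-2\bar e\le(e^{2m\omega_{a_i}}-1)\,e_+e_-\le(e^{2m\omega_{a_i}}-1)\,\bar e^{\,2}.$$
Thus $\bar e\ge1/(1+e^{m\omega_{a_i}})$. The pair $A_i^\pm$ loses at least $2m\bar e$. By convexity, all the pairs together lose at least $F(\sum_i\omega_{a_i})$.

Let $\chi=-F'(t-\omega_0)$. Since $t-\omega_0\in(0,2)$, we have $m^2/5\le\chi\le m^2/2$. The tangent line at $t-\omega_0$ and the bound on the shares give
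$$F\Big(\sum_i\omega_{a_i}\Big)\ge F(t-\omega_0)+\chi\Big(\sum_j\omega_{c_j}-\omega_0\Big)-o(1).\tag{6}$$

Let $e_j$ be the frequency of arms other than $c_j$ in $C_j$. The loss in $C_j$ is at least $\gamma e_j$. Put $x_j=2\gamma\omega_{c_j}$ and $\kappa=2\chi/m^2\in[\frac25,1]$. Combine (5) and (6), divide by $\gamma$, and use $\gamma^2=m^3/4$. For large $N$ this gives
$$\frac1m\sum_{j=1}^m\big[\,me_j+\kappa(x_j-2\ln m)\,\big]\le4.\tag{7}$$

**Step 3: the loss in the real environment.** Let $p_j$ be the frequency of $c_j$ in $\mathcal M^*$, and put $p=\sum_jp_j$. We show that $p\ge e^{-12}$. We may assume $p\le\frac12$.

The simulators $C_j$ and $\mathcal M^*$ differ only at $c_j$, so
$$(1-e_j)(1-p_j)\le e^{x_j}e_jp_j .$$
There are two cases.

- If $e_j\le\frac12$, then $e^{x_j}\ge1/(4e_jp_j)$. The $j$th bracket in (7) is at least $me_j-\kappa\ln(me_j)-\kappa\ln(4mp_j)$, which is at least $-\kappa\ln(4mp_j)$.
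- If $e_j>\frac12$, the bracket is at least $m/2-2\ln m\ge\kappa m/4$.

In both cases the bracket is at least $-\kappa\ln(4mp_j+e^{-m/4})$. Jensen's inequality and (7) now give
$$4p+e^{-m/4}\ge e^{-4/\kappa}\ge e^{-10}.$$
Since $m\ge100$, it follows that $p\ge e^{-12}$. Therefore
$$\mathrm{gap}(\pi,\mathcal M^*)\ge\frac{\gamma p}{8N}\ge\frac{e^{-12}\,m^{3/2}}{16N}.\qquad∎$$

### E.2 Proof of Theorem 6

**Repairing a policy.** Let $\pi\in\Pi_n$, $B\ge2$ and $\tau\in(0,1)$. We construct policies with at most $n+MB$ states whose long-run gaps converge, in every simulator $\mathcal M$, to at most
$$\min\left\{\mathrm{gap}(\pi,\mathcal M)+\tau,\ \frac{\ln(M/\tau)}{4(B-1)}\right\}.\tag{8}$$

The idea is to use $\pi$ as the center of a star.

1. Run $\pi$, and stop it after each round with probability $\beta$.
2. On stopping, draw an arm $a$. With probability $1-\tau$, draw it as $\pi$ would draw its next arm. Otherwise draw it uniformly. Move to a new state $(a,1)$.
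3. In state $(a,u)$, play arm $a$. At the end of the round, add the corridor label $y$ to $u$. At $u=B$, ignore increases and accept decreases only with probability $\eta$.
4. When $u$ reaches $0$, restart $\pi$ from its initial distribution.

Put $p_a=\frac12+\theta_a$. By flow balance, an excursion into leg $a$ spends $\eta^{-1}e^{\phi(p_a)}$ rounds at the leaf in expectation, with $\phi$ as in (3). The expected time spent elsewhere between restarts does not depend on $\eta$.

Let $\eta\to0$ and then $\beta\to0$. By the renewal-reward theorem, the arm frequencies converge to
$$\hat q(a)\propto\tilde q(a)\,e^{\phi(p_a)},\qquad\tilde q=(1-\tau)\,q^0_\theta+\tau\,\mathrm{Unif}(\mathcal A),$$
where $q^0_\theta$ denotes the frequencies of $\pi$.

Since $\phi$ is increasing, the mean of $p_a$ under $\hat q$ is at least its mean under $\tilde q$. This gives the first bound in (8). For the second,
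$$\sum_a\hat q(a)\phi(p_a)=\ln\sum_a\tilde q(a)e^{\phi(p_a)}+\mathrm{KL}(\hat q\,\|\,\tilde q)\ge\max_a\phi(p_a)-\ln\frac M\tau ,$$
and $\phi'\ge4(B-1)$.

**Counting bad sizes.** We may assume $\Delta\le1$, which implies $N\ge4M$. Take
$$\tau=\frac\Delta{4M}\ge\frac1N,\qquad B=1+\left\lceil\frac{2\ln N}\Delta\right\rceil\le\frac{4\ln N}\Delta .$$
The second term in (8) is then at most $\Delta/4$.

Let $\Sigma(n)$ be the infimum over $\Pi_n$ of the sum of the long-run gaps. It is nonnegative and nonincreasing in $n$. By Theorem 4, $\Sigma(N)\le M^2\ln M/(2N)$.

Suppose that $n$ is $\Delta$-bad. In the limit, the repair lowers one gap by at least $3\Delta/4$ and raises the others by at most $\Delta/4$ in total. Hence $\Sigma(n+MB)\le\Sigma(n)-\Delta/2$. The number of $\Delta$-bad sizes $n\ge N$ is therefore at most
$$\frac2\Delta\sum_{n\ge N}\big(\Sigma(n)-\Sigma(n+MB)\big)\le\frac{2MB\,\Sigma(N)}\Delta\le\frac{4M^3\ln^2N}{N\Delta^2}=\frac{4N}{C^2}.\qquad∎$$
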